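# Distributed Estimation of Nearly Tied Spiked Eigenvalues: Minimax Rates under One-Way Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $k\ge2$ spiked covariance eigenvalues from $L$ nodes when the spikes are only known to be $g$ apart. The data are Gaussian, with time-invariant covariance and known rank and noise level. Each node holds order $n\asymp p$ observations in dimension $p$, and the spikes are bounded and uniformly above every node's phase transition. The nodes send $B$ bits in total, without feedback or shared randomness. For large $p$ and $L$ and all $B\ge C_0L\log(pL)$, we prove that the minimax error is of order $(nL^{\rm eff})^{-1/2}$, where
$$L^{\rm eff}=\min\big\{L,\ L^{1/k}+L(ng^2)^{k-1}+B^2/p\big\}.$$
Near a tie, $L$ nodes can therefore be worth as few as $L^{1/k}$, and the pooled rate requires order $\sqrt{pL}$ bits. With a common random seed, $O(\log(pL))$ bits per node give the pooled rate for every gap. The lower bound is topological: an accurate estimator defines a connection on the Hopf bundle, and short messages cannot produce the curvature that every such connection has. The upper bounds come from averaging local determinants and adjugates.

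**MSC2020 subject classifications:** Primary 62H25; secondary 62C20, 68Q11

## 1 Introduction

A system that monitors common factors across trading venues or sensor sites needs the leading covariance eigenvalues, and often cannot afford to move eigenvectors. Yan, Hu, Zhang and Li (2026) propose that each node debias its $k$ Rayleigh statistics and that a server average them. They obtain the pooled-sample rate with $O(k)$ scalars per node and round. Their Assumption 4 keeps the spikes a fixed distance apart, which excludes factors of nearly equal strength. We determine how far this separation can be relaxed by any one-way method, in the Gaussian model without drift.

In the spiked model of Johnstone (2001), a node sees the signal subspace when the spikes exceed the threshold of Baik, Ben Arous and Péché (2005). Yan and Hu (2023) attain the pooled rate by averaging debiased sample eigenvalues, again for fixed distinct spikes. Distributed subspace estimators (Fan et al., 2019; Charisopoulos et al., 2021) need no separation within the signal, but send order $pk$ numbers per node. We know of no earlier minimax analysis of nearly tied spikes with short messages.

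A second literature concerns shared randomness. It helps in distributed testing, but does not improve the rates for learning a discrete distribution or a Gaussian mean (Acharya et al., 2019; Szabó et al., 2023). In communication complexity, deciding whether $L$ strings of length $p$ are equal takes about $\sqrt{pL}+L$ bits with private coins (Babai and Kimmel, 1997, for $L=2$; Fischer et al., 2016). The quantity $\sqrt{pL}$ also appears here. Those lower bounds, however, give different inputs to different players, whereas all our nodes sample the same distribution.

The difficulty near a tie is that each node sees the signal subspace in its own nearly random basis. Without a common basis, the server must infer the spikes from invariants of degree up to $k$, which gives error $n^{-1/2}L^{-1/(2k)}$. This moment mechanism is familiar from estimation under group actions (Abbe et al., 2018; Bandeira et al., 2023). Our main contribution is to show that no protocol can cheaply align the bases: $B$ bits are worth only about $B^2/p$ aligned nodes. The proof combines the Fisher information trace bound of Barnes et al. (2020) with a Chern–Weil identity. Topological obstructions to agreement also arise in replicable learning (Chase et al., 2023).

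We match the lower bound using the determinantal averaging principle of Dereziński and Mahoney (2019), applied to a matrix pencil built from split-sample statistics like those of Yan et al. (2026).

Section 2 defines the problem and Section 3 the estimators. Section 4 states the results, and Section 5 discusses their scope. The appendices contain the proofs.

## 2 Model Setup and Problem Formulation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\operatorname{adj}$ for the adjugate. Positive constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $k,\underline c,\bar c,\underline\lambda,\bar\lambda$ below.

### 2.1 High-Dimensional Spiked Covariance Model

Let $\mathcal S(g)$ be the set of matrices
$$\Sigma=I_p+\Theta,\qquad \Theta=V\Lambda V^\top,\qquad V^\top V=I_k,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k),$$
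with $\lambda_j\in[\underline\lambda,\bar\lambda]$ and $\lambda_j-\lambda_{j+1}\ge g$. Node $\ell$ holds $n_\ell$ observations from $N(0,\Sigma)$, and all observations are independent. Put $n=\max_\ell n_\ell$ and $\eta=n^{-1/2}$. The following assumption holds throughout.

**Assumption 1.** The rank $k\ge2$ is fixed and known. Also
$$0<\underline c\le p/n_\ell\le\bar c,\qquad \sqrt{\bar c}<\underline\lambda<\bar\lambda,\qquad 0\le g\le(\bar\lambda-\underline\lambda)/k,$$
and $p\ge p_0$, $L\ge L_0$ for sufficiently large constants $p_0,L_0$.

### 2.2 Distributed Communication Model

In a *one-way protocol*, node $\ell$ sends $M_\ell\in\{0,1\}^{b_\ell}$, computed from its own data and its own independent coins. The lengths are fixed in advance and satisfy $\sum_\ell b_\ell\le B$. The server then outputs $\hat\lambda$. Computation is unrestricted.

Let $\mathcal R(g,B)$ be the infimum of those $\varepsilon$ for which some protocol satisfies
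$$\sup_{\Sigma\in\mathcal S(g)}\mathbb P_\Sigma\Big(\max_j|\hat\lambda_j-\lambda_j|>\varepsilon\Big)\le\frac14 .$$
Define $\mathcal R^{\rm pub}(g,B)$ in the same way when all parties share a random seed.

Streaming without feedback is a special case, in which $n_\ell$ and $b_\ell$ count all rounds. With nonrandom schedules, the algorithm of Yan et al. (2026) is one-way. Its nodes use the global estimate only in the fluctuation metric, which the server can compute itself.

## 3 Methodology

Fix $\epsilon\in(0,1)$ with $\bar c/(1-\epsilon)<\underline\lambda^2$. Node $\ell$ computes the top $k$ sample eigenvectors $U=U_\ell=(u_1,\dots,u_k)$ from $\lceil(1-\epsilon)n_\ell\rceil$ observations. It divides the rest into $2k+2$ nearly equal batches. Let $\hat\Theta_i$ be the sample covariance of batch $i$ minus $I_p$. Define $k\times k$ matrices $F_\ell,G_\ell$ by their rows, and a polynomial $f_\ell$:
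$$(F_\ell)_{i\cdot}=u_i^\top\hat\Theta_iU,\qquad (G_\ell)_{i\cdot}=u_i^\top\hat\Theta_i\hat\Theta_{k+i}U,\qquad f_\ell(z)=\det(zF_\ell-G_\ell).$$
Different rows use different batches. As a result, $\mathbb Ef_\ell$ is a positive multiple of
$$f_\star(z)=\prod_j(z-\lambda_j),$$
whatever the node's aspect ratio.

To align the nodes we use an *anchor* $Q\in\mathbb R^{p\times k}$, chosen in one of two ways.

*Common anchor.* The shared seed supplies a standard Gaussian matrix $Q$. Node $\ell$ sends $K_\ell=Q^\top\hat\Theta_{2k+1}U$ and $K'_\ell=Q^\top\hat\Theta_{2k+2}U$.

*Transmitted anchor.* For $y\in\mathbb R^p$ and independent standard Gaussian vectors $\zeta_i$, the usual sign sketch (see Plan and Vershynin, 2013) is
$$\operatorname{sk}_s(y)=\sqrt{\pi/2}\;\frac{\|y\|}{s}\sum_{i=1}^s\operatorname{sign}(\zeta_i^\top y)\,\zeta_i .$$
Direct calculation gives
$$\mathbb E\operatorname{sk}_s(y)=y,\qquad \operatorname{Cov}(\operatorname{sk}_s(y))\preceq\frac{\pi\|y\|^2}{2s}I_p. \tag{1}$$
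If the server knows the $\zeta_i$, a sketch costs $s$ bits and one scalar. The proof of Theorem 2 removes this requirement. We sketch matrices column by column, always with fresh vectors.

Put $s_1=\lceil\sqrt{pL}\rceil$ and $s_2=\lceil\sqrt{p/L}\rceil$. Node 1 sends $Q=\operatorname{sk}_{s_1}(U_1)$. Every other node sends two sketches, from which the server forms
$$K_\ell=Q^\top\operatorname{sk}_{s_2}(\hat\Theta_{2k+1}U),\qquad K'_\ell=Q^\top\operatorname{sk}_{s_2}(\hat\Theta_{2k+2}U).$$

**Algorithm 1.** All averages run over $\ell=2,\dots,L$. If a step is undefined, the output is arbitrary.

1. Average the $f_\ell$ to get $\hat f$. Let $\tilde\lambda_1\ge\dots\ge\tilde\lambda_k$ be the real parts of its roots.
2. Collect $F_\ell,G_\ell,K_\ell,K'_\ell$, and average $N_\ell(z)=K_\ell\operatorname{adj}(zF_\ell-G_\ell)K_\ell'^{\top}$ to get $\hat N(z)$.
3. Let $\hat f_k$ and $\hat N_{k-1}$ be the coefficients of $z^k$ and $z^{k-1}$ in these averages. Set $\hat{\mathcal G}(z)=\hat f_k\hat N_{k-1}^{-1}\hat N(z)/\hat f(z)$.
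4. For each component $(x,y)$ of $\bigcup_j(\tilde\lambda_j-2\eta,\tilde\lambda_j+2\eta)$, compute
$$\frac1{2\pi i}\oint(z-x)\hat{\mathcal G}(z)\,dz$$
over the circle with diameter $[x,y]$. If the component contains $r$ of the $\tilde\lambda_j$, take the $r$ largest real parts of the eigenvalues of this matrix and add $x$ to each. Sort the resulting $k$ numbers to get $\hat\lambda$.

Step 1 alone needs only $k+1$ scalars per node. No step uses $g$.

## 4 Theoretical Results

### 4.1 Accuracy of Determinantal Aggregation

**Lemma 1 (Local overlap).** There is a constant $a>0$ such that, for every node and every $\Sigma\in\mathcal S(0)$, the least singular value of $V^\top U_\ell$ is at least $a$ with probability at least $0.99$.

Put $\Xi=V^\top Q$ and $N_\star(z)=f_\star(z)\,\Xi^\top\Lambda(z-\Lambda)^{-1}\Xi$. Define
$$\Delta(z)=\min_j|z-\lambda_j|,\qquad \omega(z)=\prod_j(|z-\lambda_j|+\eta),\qquad \omega_1(z)=\frac{\omega(z)}{\Delta(z)+\eta}.$$

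**Lemma 2 (Concentration).** There is a deterministic $\kappa\ge c$ such that, for either anchor, the following holds with probability at least $0.9$. We have $\|\Xi\|+\|\Xi^{-1}\|\le C$, and for all $z\in\mathbb C$,
$$\Big|\frac{\hat f(z)}\kappa-f_\star(z)\Big|\le\frac{C\omega(z)}{\sqrt L},\qquad \Big\|\frac{\hat N(z)}\kappa-N_\star(z)\Big\|\le\frac{C\omega_1(z)}{\sqrt L}. \tag{2}$$
This remains true when each transmitted scalar is rounded to $C\log(pL)$ bits.

**Theorem 1 (Estimation with $k+1$ scalars).** Let $L_g=\min\{L,\ L^{1/k}+L(ng^2)^{k-1}\}$. For every $\Sigma\in\mathcal S(g)$, with probability at least $0.9$,
$$\max_j|\tilde\lambda_j-\lambda_j|\le C(nL_g)^{-1/2}.$$

**Theorem 2 (Pooled rate without separation).** Error $C(nL)^{-1/2}$ is attained uniformly over $\mathcal S(0)$, with probability at least $3/4$, by a one-way protocol using either

(i) a shared seed and $C\log(pL)$ bits per node, or

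(ii) private coins and $C\{\sqrt{pL}+L\log(pL)\}$ bits in total.

### 4.2 A Topological Lower Bound

Let $q=\lfloor(p-1)/k\rfloor$ and let $\mathbb S$ be the unit sphere of $\mathbb C^q$. Write $\langle\cdot\rangle$ for the average over $\phi\in[0,2\pi]$. Let $\xi(w)=iw$ be the vector field that generates the rotations $w\mapsto e^{i\phi}w$.

**Lemma 3 (The hard family).** There are orthogonal $k\times k$ matrices $R_\phi$, traceless symmetric $k\times k$ matrices $H_\psi$ affine in $(\cos\psi,\sin\psi)$, and a smooth $C$-Lipschitz map $V$ from $\mathbb S$ to orthonormal $p\times k$ frames, with the following properties.

(i) $V(e^{i\phi}w)=V(w)R_\phi$.

(ii) For $\psi\in[\pi/3,2\pi/3]$, the eigenvalues of $H_\psi$ are at least $1$ apart, and the largest has derivative at most $-c$ in $\psi$.

(iii) The $\phi$-average of any polynomial of degree less than $k$ in the entries of $H_{\phi,\psi}=R_\phi H_\psi R_\phi^\top$ does not depend on $\psi$.

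The matrices $R_\phi$ and $H_\psi$ depend on $k$ but not on $p$.

Put $\lambda_0=(\underline\lambda+\bar\lambda)/2$ and $\gamma=\lambda_0/(1+\lambda_0)$. For $0<h\le1$ and $\psi\in[\pi/3,2\pi/3]$, define
$$\Sigma_\psi(w)^{-1}=I_p-V(w)(\gamma I_k+h\eta H_\psi)V(w)^\top. \tag{3}$$
Its spikes are $x/(1-x)$, where $x$ runs over the eigenvalues of $\gamma I_k+h\eta H_\psi$. Hence $\Sigma_\psi(w)\in\mathcal S(h\eta)$. The spike $\lambda_1$ does not depend on $w$, and it decreases in $\psi$ at rate at least $ch\eta$.

For a lower bound we may give every node $n$ observations. Let $P^{\phi,\psi}_\ell(m)$ be the probability that node $\ell$ sends $m$ under $\Sigma_\psi(e^{i\phi}w)$. It is a smooth function of $(w,\phi,\psi)$, and it is positive once we discard messages that are never sent. Put
$$D^{\phi,\psi}_\ell=\partial_\psi P^{\phi,\psi}_\ell,\qquad \bar D_\ell^\psi=\langle D_\ell^{\phi,\psi}\rangle .$$

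**Lemma 4 (Information in one message).** For each $w$ there is a positive semidefinite matrix $J_\ell$ on the tangent space at $w$, with $\operatorname{tr}J_\ell\le Cnb_\ell$, such that for all $\phi,\phi',\psi$ and all tangent vectors $u$,
$$\sum_m\frac{(\bar D_\ell^\psi)^2}{P_\ell^{\phi,\psi}}\le Ch^{2k},\qquad 
\sum_m\frac{(\partial_uP_\ell^{\phi,\psi})^2}{P_\ell^{\phi,\psi}}\le u^\top J_\ell u,\qquad 
\sum_m\frac{(\partial_uD_\ell^{\phi',\psi})^2}{P_\ell^{\phi,\psi}}\le h^2u^\top J_\ell u. \tag{4}$$

**Lemma 5 (Curvature obstruction).** Let $q\ge2$, and let $\alpha$ be a smooth one-form on $\mathbb S$, invariant under $w\mapsto e^{i\phi}w$, with $\alpha(\xi)\ge1/4$ everywhere. Let $\Omega$ be the matrix of $d\alpha$ in an orthonormal tangent basis. Suppose that at every point there is a matrix $J\succeq0$ with
$$\operatorname{tr}J\le\tau,\qquad \|\alpha\|^2\le\tau,\qquad |\operatorname{tr}(\Phi^\top\Omega)|\le\|J^{1/2}\Phi J^{1/2}\|_F\quad\text{for all matrices }\Phi .$$
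Then $\tau\ge(2q-2)^{3/2}/16$.

**Theorem 3 (Lower bound).** For every $B\ge1$,
$$\mathcal R(g,B)\ge c(nL^{\rm eff})^{-1/2},\qquad L^{\rm eff}=\min\big\{L,\ L^{1/k}+L(ng^2)^{k-1}+B^2/p\big\}.$$
The bound holds already for estimating $\lambda_1$.

**Remark 1.** No prior chosen independently of the protocol can give a bound of larger order than $(nL)^{-1/2}$. Indeed, for any fixed prior, some fixed value of the seed in Theorem 2(i) succeeds on average. The hard eigenvectors must therefore depend on the protocol.

Call a protocol *frame-free* if the law of each node's message depends on $\Sigma$ only through its spikes.

**Proposition 1.** Every frame-free one-way protocol with private coins has worst-case error at least $c(nL_g)^{-1/2}$ over $\mathcal S(g)$, in the sense of Section 2.2, even with arbitrarily many real scalars. This remains true if each node is given an independent, uniformly random orthonormal basis of the signal subspace.

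**Remark 2.** The algorithm of Yan et al. (2026), with nonrandom schedules, is frame-free when its initial frames are independent and uniform, either in $\mathbb R^p$ or in the signal subspace. Thus no change of its scalar corrections or aggregation weights can improve on Theorem 1 in this model, however many rounds are used.

### 4.3 The Minimax Rate

**Theorem 4.** There is a constant $C_0$ such that, for all $B\ge C_0L\log(pL)$,
$$\mathcal R(g,B)\asymp(nL^{\rm eff})^{-1/2},\qquad \mathcal R^{\rm pub}(g,B)\asymp(nL)^{-1/2}.$$

**Remark 3.** As $L\to\infty$ in this range, private coins attain the pooled rate exactly when $g\sqrt n+B/\sqrt{pL}$ stays bounded away from zero. With $B=o(\sqrt{pL})$, constant separation can therefore be weakened to order $n^{-1/2}$ and no further. For example, take $k=3$, $g=0$, $L\asymp\sqrt p$ and $\log^2p$ bits per node. The minimax error is then of order $n^{-1/2}L^{-1/6}$ with private coins, and $n^{-1/2}L^{-1/2}$ with a shared seed.

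## 5 Discussion

Separation gives the nodes a common basis for the signal subspace. When it fails, the pooled rate requires them to obtain one from shared randomness or from long messages. In practice, a common seed is the inexpensive choice.

The results concern rates at a fixed confidence level, in the worst case over eigenvectors. The lower bound applies to any larger model containing ours, including one that permits drift, but it does not cover feedback. The upper bounds do not treat drift, an unknown noise level or non-Gaussian data. Theorem 2(ii) also gives one node a larger budget than the others, and we do not determine the full rate under equal budgets.

## Appendix A: Proofs for Section 4.1

### Proof of Lemma 1

We use two published almost sure limits for Gaussian samples of size $n'$ with $p/n'\to y\in(0,\infty)$.

- If $\Sigma=I_p$, the largest sample eigenvalue tends to $(1+\sqrt y)^2$ (Geman, 1980).
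- If all $k$ spikes equal $\lambda>\sqrt y$, the top $k$ sample eigenvalues tend to $(1+\lambda)(1+y/\lambda)$, which exceeds $(1+\sqrt y)^2$ (Baik and Silverstein, 2006).

Let $S'$ be the sample covariance that defines $U$, and let $\mu_k$ be its $k$th eigenvalue. Every unit vector $u$ in the span of $U$ satisfies
$$\sqrt{\mu_k}\le\|S'^{1/2}u\|\le\|S'^{1/2}(I-VV^\top)\|+\|S'^{1/2}V\|\,\|V^\top u\|.$$
The nonzero eigenvalues of $S'$ are those of $\mathsf Z\Sigma\mathsf Z^\top/n'$ for a standard Gaussian matrix $\mathsf Z$. So $\mu_k$ stochastically dominates its value at $\Lambda=\underline\lambda I_k$. Along any sequence with $p/n'\to y$, the least singular value of $V^\top U$ is therefore at least
$$\frac{\sqrt{(1+\underline\lambda)(1+y/\underline\lambda)}-(1+\sqrt y)}{\sqrt{1+\bar\lambda}}-o_{\mathbb P}(1).$$
The fraction has a positive minimum over $y\in[\underline c,\bar c/(1-\epsilon)]$. Take $a$ to be half of it. A subsequence argument gives uniformity for $p\ge p_0$. ∎

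### Proof of Lemma 2

**Step 1 (conditional means).** Each batch has at least $cn$ observations. For fixed vectors $x,y$,
$$\operatorname{Var}(x^\top\hat\Theta_iy)\le C\eta^2\|x\|^2\|y\|^2,\qquad \mathbb E\|\hat\Theta_ix\|^2\le C\|x\|^2. \tag{5}$$
The second bound follows by summing the first over coordinates.

Fix $\ell\ge2$, condition on $(U,Q)$ and put $A=V^\top U$. The rows of $(F_\ell,G_\ell)$ and the matrices $K_\ell,K'_\ell$ are mutually independent, with
$$\mathbb EF_\ell=A^\top\Lambda A,\qquad \mathbb EG_\ell=A^\top\Lambda^2A,\qquad \mathbb EK_\ell=\mathbb EK'_\ell=\Xi^\top\Lambda A .$$
By (5), the entries of $F_\ell$ and $G_\ell$ have variance at most $C\eta^2$. For $G_\ell$, condition first on $\hat\Theta_i$.

Minors are multilinear in the rows, so expectation commutes with $\det$ and $\operatorname{adj}$. The adjugate reverses products, and $A\operatorname{adj}A=\det(A)I$. Hence
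$$\mathbb E[f_\ell\mid U,Q]=\kappa_\ell f_\star,\qquad \mathbb E[N_\ell\mid U,Q]=\kappa_\ell N_\star,\qquad \kappa_\ell=\det(A)^2\det\Lambda .$$
Let $\kappa$ be the average of the $\mathbb E\kappa_\ell$. Lemma 1 gives $\kappa\ge c$.

**Step 2 (the anchor).** For the common anchor, $\Xi$ is a standard Gaussian $k\times k$ matrix and $\mathbb E\|Q\|_F^2=pk$. For the transmitted anchor, (1) gives
$$\mathbb E\|\Xi-V^\top U_1\|_F^2\le C/s_1,\qquad \mathbb E\|Q\|_F^2\le k+Cp/s_1\le Cs_2 .$$
Using Lemma 1 in the second case, we find an event of probability at least $0.97$ on which $\|\Xi\|+\|\Xi^{-1}\|\le C$, and $\|Q\|_F^2$ is at most $Cp$ or $Cs_2$ respectively. Fix such a $Q$. By (1) and (5), $K_\ell$ and $K'_\ell$ have conditional second moments at most $C$.

**Step 3 (minors).** Write $zF_\ell-G_\ell=A^\top\Lambda(z-\Lambda)A+E(z)$. Row $i$ of $E(z)$ has norm at most
$$(1+|z|)\eta\,t_i\le C(\Delta(z)+\eta)\,t_i,$$
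where the $t_i$ do not depend on $z$, are conditionally independent and satisfy $\mathbb Et_i^2\le C$.

By Cauchy–Binet, an order-$r$ minor of $A^\top\Lambda(z-\Lambda)A$ is at most $C$ times the product of the $r$ largest $|z-\lambda_j|$. Expansion by rows now gives, for all $z$,
$$|f_\ell(z)|\le C\omega(z)\prod_i(1+t_i),\qquad \|\operatorname{adj}(zF_\ell-G_\ell)\|\le C\omega_1(z)\prod_i(1+t_i).$$
Thus $\sup_z|f_\ell|/\omega$ and $\sup_z\|N_\ell\|/\omega_1$ have second moments at most $C$.

These suprema are norms on real vector spaces of dimension at most $k^3$. By John's theorem, each is within a factor $k^{3/2}$ of a Euclidean norm. Given $Q$, the nodes $\ell\ge2$ are independent, so variances add in that norm. Chebyshev's inequality gives (2) with conditional probability at least $0.98$.

**Step 4 (rounding).** With conditional probability at least $0.99$, the scalars sent by nodes $\ell\ge2$ and the norms of their vectors $\zeta_i$ are all at most $pL$ in absolute value. The anchor itself needs no scalars, since $U_1$ has unit columns. Rounding to a grid of mesh $(pL)^{-C}$ then changes each coefficient of $\hat f$ and $\hat N$ by at most $\eta^kL^{-1/2}$. Since $|z-\lambda_j|+\eta\ge c\eta(1+|z|)$, this changes only the constant in (2). ∎

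### Proof of Theorem 1

Work on the event of Lemma 2. Put
$$h=\min\{1,\max(g/\eta,\ L^{-1/(2k)})\},\qquad r=C_1\eta L^{-1/2}h^{1-k},\qquad C_1\ge1.$$
Then $Lh^{2k-2}\asymp L_g$. Also $\max(r,g/2)\ge h\eta/2$, because either $h\le g/\eta$ or $r=C_1h\eta$.

Suppose $\Delta(z)=r$. At most one spike is closer to $z$ than $g/2$, so
$$\frac{\omega(z)}{\sqrt L\,|f_\star(z)|}\le\frac{(1+\eta/r)(3/h)^{k-1}}{\sqrt L}\le3^{k-1}\big(L^{-1/(2k)}+C_1^{-1}\big).$$
For large $C_1$ and $L_0$, (2) therefore gives $|\hat f/\kappa-f_\star|<|f_\star|$ on $\{\Delta=r\}$.

By Rouché's theorem, $\hat f$ and $f_\star$ have equally many zeros in each component of $\{\Delta<r\}$. This accounts for all $k$ zeros. The components project onto disjoint real intervals of length at most $2kr$, so $\max_j|\tilde\lambda_j-\lambda_j|\le2kr$. ∎

### Proof of Theorem 2

**Step 1 (accuracy).** Work on the event of Lemma 2. The preceding proof with $g=0$ gives $\max_j|\tilde\lambda_j-\lambda_j|\le\eta$ for $L\ge L_0$. So each $\lambda_j$ lies in the same component $(x,y)$ as $\tilde\lambda_j$, and $\Delta\ge\eta$ on every contour of Algorithm 1. On these contours, $\omega\le2^k|f_\star|$ and $\omega_1\le\omega/\eta$.

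Letting $z\to\infty$ in (2) gives
$$\hat f_k/\kappa=1+O(L^{-1/2}),\qquad \hat N_{k-1}/\kappa=\Xi^\top\Lambda\Xi+O(L^{-1/2}).$$
Hence, on the contours,
$$\hat{\mathcal G}(z)=\Xi^{-1}(z-\Lambda)^{-1}\Xi+O(\eta^{-1}L^{-1/2}).$$
Each contour has diameter at most $4k\eta$. The matrix in step 4 of the algorithm therefore equals
$$\Xi^{-1}\operatorname{diag}\big((\lambda_j-x)1\{x<\lambda_j<y\}\big)\,\Xi+O(\eta L^{-1/2}).$$
Conjugate by $\Xi$ and apply Gershgorin's theorem, counting eigenvalues in each connected union of discs. The sorted real parts of the eigenvalues are within $C\eta L^{-1/2}$ of the sorted diagonal entries. The positive diagonal entries are exactly the numbers $\lambda_j-x$ with $\lambda_j\in(x,y)$.

Thus $\max_j|\hat\lambda_j-\lambda_j|\le C\eta L^{-1/2}$ with probability at least $0.9$. The common anchor needs $4k^2$ scalars per node, which proves (i). The transmitted anchor needs $O(L)$ scalars and at most $ks_1+2kLs_2$ sign bits in total.

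**Step 2 (private coins).** We follow the argument of Newman (1991). For each node, draw a table of $N_0=(pL)^3$ independent copies of its collection of sketch vectors. The node picks one entry with its private coins and sends the index, at a cost of $O(\log(pL))$ bits.

For fixed $\Sigma$, the success probability is a function of the $LN_0$ table entries. Its mean is at least $0.9$, and changing one entry changes it by at most $1/N_0$. By McDiarmid's inequality, it falls below $0.85$ with probability at most $e^{-cN_0/L}$.

The class $\mathcal S(0)$ has a Frobenius net of mesh $(pL)^{-2}$ and size $e^{Cp\log(pL)}$. A union bound gives fixed tables that work at every net point. Passing to a nearest net point changes the spikes by at most $(pL)^{-2}$. By Pinsker's inequality, it changes the law of all the data by at most $C\sqrt{nL}(pL)^{-2}\le0.1$ in total variation. This proves (ii). ∎

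## Appendix B: Proofs for Section 4.2

### Proof of Lemma 3

**Step 1 (the matrices).** We use a periodic Jacobi matrix with a phase in its corner. On $\mathbb C^k$, define $\Pi_\psi e_j=e_{j+1}$ for $j<k$ and $\Pi_\psi e_k=e^{i\psi}e_1$. Put
$$H_\psi=C_k(\Pi_\psi+\Pi_\psi^*),\qquad R_\phi e_j=e^{i(2j-k-1)\phi}e_j .$$
Both operators preserve the real Euclidean space $\mathcal E=\{x:x_{k+1-j}=\bar x_j\text{ for all }j\}$, whose complexification is $\mathbb C^k$. Identify $\mathcal E$ with $\mathbb R^k$. Then $H_\psi$ is real, symmetric and traceless, and $R_\phi$ is orthogonal.

The unitary matrix $\Pi_\psi$ has characteristic polynomial $z^k-e^{i\psi}$. So the eigenvalues of $H_\psi$ are $2C_k\cos((\psi+2\pi j)/k)$ for $0\le j<k$. They are distinct for $0<\psi<\pi$, and the largest is $2C_k\cos(\psi/k)$. A large constant $C_k$ gives (ii).

The entries of $H_{\phi,\psi}$ are linear combinations of $e^{\pm2i\phi}$ and $e^{\pm i(\psi-2(k-1)\phi)}$. A product of fewer than $k$ of these exponentials has the form
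$$e^{ir\psi}\,e^{2i(s-r(k-1))\phi},\qquad |r|+|s|<k .$$
Its average vanishes unless $s=r(k-1)$, and that equation forces $r=0$. This proves (iii).

**Step 2 (the frames).** For $1\le j<k$, apply $re^{i\theta}\mapsto re^{ij\theta}$ to each coordinate of $\mathbb C^q$. The resulting map preserves norms and is $j$-Lipschitz. Convolve it with a smooth radial probability density supported in the ball of radius $1/(2j)$. On $\mathbb S$ the convolution has norm at least $1/2$. Normalizing gives a smooth $C$-Lipschitz map $\sigma_j:\mathbb S\to\mathbb S$ with $\sigma_j(e^{i\phi}w)=e^{ij\phi}\sigma_j(w)$.

For $x\in\mathcal E$, set
$$V(w)x=\Big(\big(\sqrt2\,x_j\,\sigma_{2j-k-1}(w)\big)_{j>(k+1)/2},\ x_{(k+1)/2}\Big),$$
where the last, real coordinate is present only for odd $k$. This is a real-linear isometry into a space of real dimension at most $kq+1\le p$. After padding with zeros, it satisfies (i). ∎

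### Proof of Lemma 4

Drop the index $\ell$. If $b=0$, take $J=0$. Otherwise fix $w$, write $V=V(w)$, and let $\mathbb E_0$ denote expectation under $\Sigma_\circ=I+\lambda_0VV^\top$. With $S$ the node's sample covariance, put
$$X=\sqrt n\,(S-\Sigma_\circ)V,\qquad Y=V^\top X,\qquad \Gamma=\gamma I_k+h\eta H_{\phi,\psi}.$$

**Step 1 (the likelihood ratio).** Since $H_{\phi,\psi}$ is traceless, the likelihood ratio of $\Sigma_\psi(e^{i\phi}w)$ to $\Sigma_\circ$ is
$$\rho=\exp\big\{\tfrac h2\operatorname{tr}(H_{\phi,\psi}Y)\big\}\,\det\big(I_k-(1+\lambda_0)h\eta H_{\phi,\psi}\big)^{n/2}.$$
It depends on the data only through $Y$. For large $n$ it extends holomorphically to $|h|\le1$ and $|\operatorname{Im}\psi|\le1$. Tracelessness makes the logarithm of the determinant $O(\eta^2)$ there. Consequently
$$\mathcal W^{-1}\le|\rho|\le\mathcal W,\qquad \mathcal W=e^{C(1+\|Y\|_F)} .$$
The entries of $Y$ are normalized sums of independent centered subexponential variables, so $\mathbb E_0\mathcal W^4\le C$ for large $n$.

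Cauchy's estimate gives $|\partial_\psi\rho|\le\mathcal W$ for real $\psi$ and $|h|\le1$. The coefficient of $h^j$ in $\rho$ is a polynomial of degree $j$ in $H_{\phi,\psi}$. Thus $\partial_\psi\rho$ vanishes at $h=0$, and by Lemma 3(iii) its average vanishes there to order $k$. The Schwarz lemma yields
$$|\partial_\psi\rho|\le h\mathcal W,\qquad |\langle\partial_\psi\rho\rangle|\le h^k\mathcal W. \tag{6}$$

For any random variable $\theta$, Cauchy–Schwarz gives
$$\sum_m\frac{(\mathbb E_0[\theta\,1\{M=m\}])^2}{P^{\phi,\psi}(m)}\le\mathbb E_0[\theta^2/\rho]\le\mathbb E_0[\mathcal W\theta^2]. \tag{7}$$
Taking $\theta=\langle\partial_\psi\rho\rangle$ proves the first bound in (4).

**Step 2 (derivatives along the sphere).** The determinant in (3) does not depend on $w$, so the score in direction $u$ is $n\operatorname{tr}(\Gamma V^\top S\,\partial_uV)$. Since $V^\top\partial_uV$ is skew-symmetric and $\Gamma$ is symmetric, this equals $\sqrt n\operatorname{tr}(\Gamma X^\top\partial_uV)$. With $\hat X=\mathbb E_0[X\mid M,Y]$, we obtain
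$$\partial_uP^{\phi,\psi}(m)=\sqrt n\;\mathbb E_0\big[1\{M=m\}\operatorname{tr}(\rho\Gamma\,\hat X^\top\partial_uV)\big].$$
The formula for $\partial_uD^{\phi,\psi}$ has $\partial_\psi(\rho\Gamma)$ in place of $\rho\Gamma$. Uniformly in $\phi$ and $\psi$, Step 1 gives $\|\rho\Gamma\|\le C\mathcal W$ and $\|\partial_\psi(\rho\Gamma)\|\le Ch\mathcal W$. So (7) proves the other two bounds in (4), with
$$u^\top Ju=Cn\,\mathbb E_0\big[\mathcal W^3\|\hat X^\top\partial_uV\|_F^2\big].$$
This matrix does not depend on $\phi$ or $\psi$.

**Step 3 (the trace).** Each column of $V(\cdot)$ has derivative of operator norm at most $C$. Summing over an orthonormal tangent basis therefore gives
$$\operatorname{tr}J\le Cn\,\mathbb E_0\big[\mathcal W^3\|\hat X\|_F^2\big].$$
Write $X=VY+X_\perp$, where $X_\perp=\sqrt n(I-VV^\top)SV$. Given $Y$, the matrix $X_\perp$ is centered Gaussian, with covariance of operator norm $v=\|V^\top SV\|\le C\mathcal W$.

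We now use the argument of Barnes et al. (2020), conditionally on $Y$. For every $p\times k$ matrix $\Phi$, Jensen's inequality gives
$$\mathbb P_0(m\mid Y)\exp\operatorname{tr}\big(\Phi^\top\mathbb E_0[X_\perp\mid m,Y]\big)\le e^{v\|\Phi\|_F^2/2}.$$
Optimizing over $\Phi$ yields $\|\mathbb E_0[X_\perp\mid m,Y]\|_F^2\le2v\log(1/\mathbb P_0(m\mid Y))$. The conditional entropy of $M$ is at most $b\log2$. Hence
$$\mathbb E_0\big[\|\hat X\|_F^2\mid Y\big]\le\|Y\|_F^2+2vb\log2\le C\mathcal Wb,$$
and $\operatorname{tr}J\le Cnb$. ∎

### Proof of Lemma 5

**Step 1 (the Chern–Weil identity).** We recall the classical proof that $\int_{\mathbb S}\beta\wedge(d\beta)^{q-1}$ has the same value for all invariant one-forms $\beta$ with $\beta(\xi)=1$. Join two such forms by a segment $\beta_t$. Stokes' theorem gives
$$\frac d{dt}\int\beta_t\wedge(d\beta_t)^{q-1}=q\int\dot\beta_t\wedge(d\beta_t)^{q-1}.$$
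Here $\dot\beta_t(\xi)=0$, and Cartan's formula gives $d\beta_t(\xi,\cdot)=0$. The last integrand is thus a top-degree form annihilated by the nonzero vector $\xi$, so it vanishes.

For the standard form $\sum_j(x_jdy_j-y_jdx_j)$, the integrand $\beta\wedge(d\beta)^{q-1}$ is $2^{q-1}(q-1)!$ times the volume form. For $\beta=\alpha/\alpha(\xi)$ it is $\alpha(\xi)^{-q}\alpha\wedge(d\alpha)^{q-1}$, whose absolute density is
$$\alpha(\xi)^{-q}\,(q-1)!\,\|\alpha\|\,|\det\Omega_E|^{1/2}.$$
Here $E=\ker\alpha$ has dimension $\nu=2q-2$, and the subscript denotes compression to $E$. The two integrals agree, so at some point
$$\|\alpha\|\,|\det\Omega_E|^{1/2}\ge2^{q-1}4^{-q}. \tag{8}$$

**Step 2 (the determinant).** Work at that point. We may assume $J_E$ is invertible, by adding a multiple of the identity and letting it tend to zero. The hypothesis, applied to matrices $\Phi$ supported on $E$, says that $\|J_E^{-1/2}\Omega_EJ_E^{-1/2}\|_F\le1$. Two applications of the arithmetic–geometric mean inequality give
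$$|\det\Omega_E|\le(\tau/\nu)^{\nu}\,\nu^{-\nu/2}=x^\nu,\qquad x=\tau\nu^{-3/2}.$$
Also $\|\alpha\|\le\nu^{3/4}x^{1/2}\le2^qx^{1/2}$. Now (8) gives $x^{q-1/2}\ge2^{-2q-1}$, and hence $x\ge1/16$. ∎

### Proof of Theorem 3

**Step 1 (reduction to a test).** Take $\lambda_j=\underline\lambda+(k-j)(\bar\lambda-\underline\lambda)/k$, and compare this with the model in which $\lambda_1$ is increased by $c(nL)^{-1/2}$. For small $c$, the Kullback–Leibler divergence between the full samples is small. The two-point method gives the lower bound $c(nL)^{-1/2}$ for every protocol, with or without shared randomness. This settles the case $g\ge\eta$.

Suppose $g<\eta$. For a small constant $c_1\in(0,1)$, put
$$h=\max(g/\eta,\ L^{-1/(2k)}),\qquad \delta=c_1\min\Big\{\frac1{\sqrt L\,h^k},\ \frac{\sqrt p}{hB}\Big\},\qquad \psi_0=\frac\pi3,\quad \psi_1=\psi_0+\delta .$$
Then $h,\delta\le1$, and the family (3) lies in $\mathcal S(g)$. The values of $\lambda_1$ at $\psi_0$ and $\psi_1$ differ by at least
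$$c\,\delta h\eta\ \ge\ c\,c_1\eta\,\big\{L^{1/k}+L(ng^2)^{k-1}+B^2/p\big\}^{-1/2}. \tag{9}$$

Assume that some protocol estimates $\lambda_1$ to within a third of this difference, with probability at least $3/4$, throughout $\mathcal S(g)$. Let $T(\mathbf m)\in[0,1]$ be the probability that its output lies below the midpoint of the two values, given messages $\mathbf m=(m_1,\dots,m_L)$. Write $\mathbb E_{\phi,\psi}$ for expectation under $\prod_\ell P_\ell^{\phi,\psi}$. For every $w$ and $\phi$,
$$\mathbb E_{\phi,\psi_1}T-\mathbb E_{\phi,\psi_0}T\ge\tfrac12. \tag{10}$$

**Step 2 (the test defines a one-form).** Put
$$Z_\ell^{\phi,\psi}=\frac1{2\pi}\int_0^{2\pi}(\theta-\pi)\,D_\ell^{\phi+\theta,\psi}\,d\theta .$$
Rotating $w$ shifts $\phi$, so differentiation along $\xi$ equals $\partial_\phi$. Integration by parts gives
$$dZ_\ell^{\phi,\psi}(\xi)=D_\ell^{\phi,\psi}-\bar D_\ell^\psi, \tag{11}$$
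where $d$ is the exterior derivative in $w$. Suppressing the superscripts, define
$$\alpha=\int_{\psi_0}^{\psi_1}\Big\langle\sum_{\mathbf m}T(\mathbf m)\sum_\ell\Big(\prod_{j\ne\ell}P_j(m_j)\Big)\,dZ_\ell(m_\ell)\Big\rangle\,d\psi .$$
This is a smooth one-form on $\mathbb S$, and the average over $\phi$ makes it invariant. By (11) and the product rule,
$$\alpha(\xi)=\big\langle\mathbb E_{\phi,\psi_1}T-\mathbb E_{\phi,\psi_0}T\big\rangle-\int_{\psi_0}^{\psi_1}\Big\langle\mathbb E_{\phi,\psi}\Big[T\sum_\ell\frac{\bar D_\ell(M_\ell)}{P_\ell(M_\ell)}\Big]\Big\rangle\,d\psi .$$
The ratios in the last sum are independent and centered. By (4), (10) and Cauchy–Schwarz,
$$\alpha(\xi)\ge\tfrac12-C\delta\sqrt L\,h^k\ge\tfrac14$$
everywhere, provided $c_1$ is small.

**Step 3 (its curvature).** Fix $w$ and put $J=\sum_\ell J_\ell$, so that $\operatorname{tr}J\le CnB$. Define tangent vectors
$$a_\ell=\frac{\nabla P_\ell(M_\ell)}{P_\ell(M_\ell)},\qquad y_\ell=\frac{\nabla Z_\ell(M_\ell)}{P_\ell(M_\ell)} .$$
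Under $\mathbb E_{\phi,\psi}$, the pairs $(a_\ell,y_\ell)$ are independent. They are centered because $\sum_mP_\ell=1$ and $\sum_mZ_\ell=0$. By (4) and Jensen's inequality,
$$\mathbb E\,a_\ell a_\ell^\top\preceq J_\ell,\qquad \mathbb E\,y_\ell y_\ell^\top\preceq\pi^2h^2J_\ell .$$
As a vector, $\alpha=\int\langle\mathbb E_{\phi,\psi}[T\sum_\ell y_\ell]\rangle\,d\psi$. Hence $\|\alpha\|^2\le\pi^2\delta^2h^2\operatorname{tr}J$.

Since $d(dZ_\ell)=0$, only pairs of distinct nodes contribute to $d\alpha$. Its matrix is
$$\Omega=\int_{\psi_0}^{\psi_1}\Big\langle\mathbb E_{\phi,\psi}\Big[T\sum_{j\ne\ell}\big(a_jy_\ell^\top-y_\ell a_j^\top\big)\Big]\Big\rangle\,d\psi .$$
For any matrix $\Phi$, the variables $a_j^\top\Phi y_\ell$ that belong to different unordered pairs $\{j,\ell\}$ are orthogonal. Therefore
$$\mathbb E\Big(\sum_{j\ne\ell}a_j^\top\Phi y_\ell\Big)^2\le2\pi^2h^2\sum_{j\ne\ell}\operatorname{tr}(\Phi^\top J_j\Phi J_\ell)\le2\pi^2h^2\|J^{1/2}\Phi J^{1/2}\|_F^2 .$$
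Apply this to $\Phi$ and to $\Phi^\top$. Since $|T|\le1$ and $J$ does not depend on $(\phi,\psi)$,
$$|\operatorname{tr}(\Phi^\top\Omega)|\le10\,\delta h\,\|J^{1/2}\Phi J^{1/2}\|_F .$$

**Step 4 (conclusion).** Lemma 5 applies with the matrix $10\delta hJ$ and with $\tau=C\delta hnB$. It gives $\delta hnB\ge cp^{3/2}$. Our choice of $\delta$ gives $\delta hnB\le c_1n\sqrt p\le c_1p^{3/2}/\underline c$, which is a contradiction for small $c_1$. So the error is at least a third of the bound (9). Together with the pooled bound of Step 1, this proves the theorem. ∎

### Proof of Proposition 1

By the pooled bound we may assume $g<\eta$. Fix one $w$, take $h$ as in the preceding proof, and put $\psi_0=\pi/3$ and $\psi_1=\psi_0+c_1L^{-1/2}h^{-k}$.

The law of a frame-free message does not depend on $\phi$. It is therefore unchanged if each node's data are drawn independently from the mixture with likelihood ratio $\langle\rho\rangle$. By (6), this mixture has Fisher information about $\psi$ at most
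$$\mathbb E_0\big[\langle\partial_\psi\rho\rangle^2/\langle\rho\rangle\big]\le h^{2k}\,\mathbb E_0\mathcal W^3\le Ch^{2k}.$$
The Hellinger distance between the $L$-fold products at $\psi_0$ and $\psi_1$ is thus at most $Cc_1$. The two values of $\lambda_1$ differ by at least $c\,c_1(nL_g)^{-1/2}$, and the two-point method gives the claim.

The signal subspace is the same for all $\phi$ and $\psi$. Supplying independent random bases of it therefore does not affect the argument. ∎

## Appendix C: Proof for Section 4.3

### Proof of Theorem 4

The lower bounds are Theorem 3 and Step 1 of its proof. Theorem 2(i) gives the upper bound on $\mathcal R^{\rm pub}$.

For private coins, Theorem 1 gives error $C(nL_g)^{-1/2}$ within the budget. Now put $L'=\min\{L,\lfloor c_2B^2/p\rfloor\}$ for a small constant $c_2$.

If $L'<L_0$, then $B^2/p\le C$, so $L^{\rm eff}\asymp L_g$ and Theorem 1 suffices. Otherwise, apply Theorem 2(ii) to $L'$ of the nodes. For small $c_2$ and large $C_0$ this uses at most $B$ bits, and its error is $C(nL')^{-1/2}$. Since $\max(L_g,L')\asymp L^{\rm eff}$, the better of the two protocols attains the stated rate. ∎
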